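# Incremental Sweeps for Approximating All Singular Values in Few Passes, in Any Column Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low-rank incremental methods read a matrix $A\in\mathbb R^{m\times n}$ one column at a time and approximate as many singular values as they store vectors. This paper shows that column access suffices to approximate the whole spectrum with nearly linear storage. For each fixed $q>2$, every matrix and every column order, $O(1/\epsilon)$ forward and backward passes give randomized estimates with $\mathbb E\sum_i|\hat\sigma_i^q-\sigma_i^q|\le\epsilon\sum_i\sigma_i^q$. The storage is $O(\epsilon^{-3}\log^2(n/\epsilon))$ vectors, and the number of passes is independent of the dimensions and the condition number. Forward passes alone suffice if $O(1/\epsilon^2)$ are allowed. For $q=2$, $O(\epsilon^{-1}\log^3(n/\epsilon))$ forward and backward passes suffice. In contrast, any method restricted to products with $A$ and $A^T$ needs $n^{\Omega(1)}$ products for a sufficiently small constant $\epsilon$. A related method applies approximate projectors onto dominant singular subspaces of any dimension using a constant number of vectors, with an error bound averaged over the singular value threshold. All results assume exact arithmetic.

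*Keywords:* singular value decomposition, incremental methods, pass-efficient linear algebra, Schatten norms, triangular truncation

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ be a nonzero matrix with columns $a_1,\dots,a_n$ and singular values $\sigma_1\ge\dots\ge\sigma_n$, padded with zeros if $m<n$. Its *Schatten norms* are $\|A\|_q=(\sum_i\sigma_i^q)^{1/q}$. We write $\|A\|_F$ when $q=2$ and $\|A\|$ for the spectral norm. A *pass* reads each column once, in the stored order (*forward*) or its reverse (*backward*). The stored order is arbitrary.

When $A$ does not fit in memory, a low-rank incremental method can track $k$ dominant singular triplets in $O((m+n)k)$ storage. Baker, Gallivan and Van Dooren [1] unify these methods and extend them to several passes. They observe that if $\sigma_{k+1}=\dots=\sigma_n$, the method identifies every singular value. They also ask how multipass incremental methods compare with Krylov methods, which use a pass only to multiply by $A$ or $A^T$.

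For a general matrix, a rank-$k$ factorization says little about how the remaining singular values are distributed. This information is needed to choose a rank or evaluate a spectral sum. We therefore seek estimates $\hat\sigma_1\ge\dots\ge\hat\sigma_n$ with

$$\mathbb E\sum_{i=1}^n|\hat\sigma_i^q-\sigma_i^q|\le\epsilon\|A\|_q^q, \tag{1}$$

where the expectation is over the algorithm's own random choices. The difficulty is that the singular values may occupy many scales. A polynomial of low degree cannot resolve the small ones, and the large ones may be too numerous to deflate.

This paper proves the following, for every matrix and every column order.

- For fixed $q>2$, (1) is achieved in $O(1/\epsilon)$ passes, or in $O(1/\epsilon^2)$ forward passes, with $O(\epsilon^{-3}\log^2(n/\epsilon))$ stored vectors (Theorem 2).
- For $q=2$, $O(\epsilon^{-1}\log^3(n/\epsilon))$ passes suffice. With $O(k/\epsilon^2)$ further vectors, the right side of (1) can be replaced by $\epsilon\sum_{i>k}\sigma_i^2$ (Corollary 1).
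- Approximate projectors onto dominant singular subspaces of any dimension can be applied deterministically in $O(1/\epsilon^2)$ passes with $O(1)$ vectors. The error is measured in the Frobenius norm and averaged over the threshold (Theorem 1).
- For small constant $\epsilon$, any adaptive randomized algorithm that achieves (1) through matrix-vector products needs $n^{\Omega(1)}$ of them (Theorem 3).

For this problem, then, incremental access replaces polynomially many passes by a constant number. A pass that updates its vectors after each column can solve a linear system involving the triangular part of $A^TA$. Such solves damp all large singular values at once, without storing their singular vectors. Their side effects are controlled by Matsaev's theorem on triangular truncation, whose constant is independent of the dimension.

Section 2 describes the basic sweeps and reviews earlier work. Section 3 treats subspaces, Section 4 treats singular values, and Section 5 gives the lower bounds. Throughout, arithmetic is exact and $0<\epsilon\le1/2$. Unless stated otherwise, $C$, $c$ and implied constants depend only on $q$.

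## 2. Sweeps Through the Columns

Write

$$G=A^TA=T+T^T,$$

where $T$ is lower triangular, with $T_{il}=a_i^Ta_l$ for $i>l$ and $T_{ii}=\|a_i\|^2/2$. Neither matrix is formed. Let $N(x)=\#\{i:\sigma_i>x\}$, so that $\int_0^\infty N(x)\,d(x^q)=\|A\|_q^q$. For symmetric $H$, let $\chi(H)$ be the spectral projector for its positive eigenvalues, and let $n_+(H)$ be their number.

### 2.1. Two Elementary Sweeps

The *relaxation sweep* takes $h>0$ and $z\in\mathbb R^n$. Starting from $y=0$, it performs, for $i=1,\dots,n$,

$$u_i=\frac{z_i-h\,a_i^Ty}{1+h\|a_i\|^2/2},\qquad y\leftarrow y+u_ia_i. \tag{2}$$

**Lemma 1.** *Let $R_h=(I+hT)^{-1}$. Sweep (2) returns $u=R_hz$ and $y=Au$. Run backward, it returns $R_h^Tz$. Moreover, $\|R_h\|\le1$ and $\|AR_h\|^2\le1/h$.*

*Proof.* The sweep is triangular substitution. The bounds follow from

$$\|(I+hT)u\|^2=\|u\|^2+h\|Au\|^2+h^2\|Tu\|^2. \qquad\square$$

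The *rotation sweep* takes $t\in\mathbb R$ and $(y,z)\in\mathbb R^m\times\mathbb R^n$. It performs, for $i=1,\dots,n$,

$$w_i=\frac{2(z_i+t\,a_i^Ty)}{1+t^2\|a_i\|^2},\qquad y\leftarrow y-tw_ia_i,\qquad z_i\leftarrow w_i-z_i. \tag{3}$$

**Lemma 2.** *Sweep (3) applies the orthogonal matrix*

$$W_t=(I-tK_t)^{-1}(I+tK_t),\qquad K_t=\begin{bmatrix}0&-A\\A^T&t(T^T-T)\end{bmatrix}.$$

*Run backward with parameter $-t$, it applies $W_t^T$.*

*Proof.* Let $y_i$ be the value of $y$ after step $i$, and let $z'$ be the final value of $z$. Then $w=z+z'$, and step $i$ is equivalent to

$$y_i-y_{i-1}=-ta_iw_i,\qquad z_i'-z_i=ta_i^T(y_{i-1}+y_i).$$

These equations show that the same step with $-t$ is its inverse. They also give $y_n-y_0=-tAw$ and

$$y_{i-1}+y_i=y_0+y_n-t\sum_{l<i}a_lw_l+t\sum_{l>i}a_lw_l.$$

Hence $v=(y_0,z)$ and $v'=(y_n,z')$ satisfy $v'-v=tK_t(v+v')$. Orthogonality follows because $K_t$ is skew-symmetric. □

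### 2.2. The Size of the Triangular Part

Fix $q>2$ and put

$$p=q/2,\qquad b=\min\{(1+p)/2,\ 3/2\},\qquad j=\lceil p\rceil+1.$$

Then $1<b<p<j$ and $b<2$. Matsaev's theorem [2, Chapter III] states that, for $1<p<\infty$, triangular truncation has norm at most $C_0p^2/(p-1)$ in the Schatten $p$-norm, with $C_0$ absolute. Thus

$$\|T\|_p\le C_0\frac{p^2}{p-1}\|A\|_q^2. \tag{4}$$

For a matrix $M$ with singular values $s_i(M)$, define

$$\rho_M(\tau)=\sum_i\min\{(s_i(M)/\tau)^j,\ (s_i(M)/\tau)^b\},\qquad\rho=\rho_T.$$

Weyl's inequality $s_{2i-1}(M+M')\le s_i(M)+s_i(M')$ gives

$$\rho_G\le2^{j+1}\rho,\qquad\rho_{T^T-T}\le2^{j+1}\rho,\qquad N(X/2)\le2^{3j+1}\rho(\tau)\quad(\tau\le X^2). \tag{5}$$

Divide the positive axis into *bands* $[X,\sqrt2X)$, where $X^2$ ranges over the integer powers of two. Denote the average over a band by

$$\langle f\rangle_X=X^{-2}\int_X^{\sqrt2X}f(x)\,d(x^2).$$

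**Lemma 3.** *Let $f\ge0$ and $0<\theta\le1$. If $\langle f\rangle_X\le\rho(\theta X^2)$ on every band, then*

$$\int_0^\infty f\,d(x^q)\le C\theta^{-p}\Big(\frac p{p-1}\Big)^{p+1}\|A\|_q^q,$$

*where $C$ depends only on $j$.*

*Proof.* The integral is at most $C\theta^{-p}\sum_\tau\tau^p\rho(\tau)$, where $\tau$ ranges over $\theta2^{\mathbb Z}$. For each $s>0$, summing two geometric series gives

$$\sum_\tau\tau^p\min\{(s/\tau)^j,(s/\tau)^b\}\le s^p\Big(\frac1{1-2^{p-j}}+\frac1{1-2^{b-p}}\Big)\le\frac{Cp}{p-1}s^p.$$

Sum over the singular values of $T$ and use (4). □

### 2.3. A Polynomial Filter

Both methods below approximate $\chi(H)$ for a matrix with spectrum in $[-1,1]$. Arbitrarily many eigenvalues may lie near $-1$ or at $0$, so the filter must vanish at both points.

**Lemma 4.** *For each odd $r\ge1$ there is a polynomial $\phi_r$ of degree at most $8jr$ with $\phi_r(0)=0$ and*

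$$|\phi_r(\mu)-\mathbf 1_{\mu>0}|\le C(1+\mu)^j(1+r|\mu|)^{-3},\qquad-1\le\mu\le1,$$

*where $C$ depends only on $j$.*

*Proof.* Since $r$ is odd, $g(\mu)=\big(\sin(r\arcsin\mu)/(r\mu)\big)^4$ is an even polynomial of degree $4(r-1)$. It satisfies $g\le16(1+r|\mu|)^{-4}$, and $g\ge(2/\pi)^4$ for $|\mu|\le1/r$. Therefore $S(\mu)=\int_0^\mu g\big/\int_0^1g$ is odd and increasing, and

$$0\le1-S(\mu)\le C(1-\mu)(1+r\mu)^{-3},\qquad0\le\mu\le1.$$

Take $\phi_r=(S(1+S)/2)^j$. For $\mu<0$ use $|\phi_r|\le(1+S)^j$. For $\mu>0$ use $0\le1-\phi_r\le2j(1-S)$. □

### 2.4. Previous Approaches

Stochastic Lanczos quadrature and Chebyshev moment methods [3, 4] achieve $\sum_i|\hat\sigma_i-\sigma_i|\le\epsilon n\sigma_1$ in $O(1/\epsilon)$ passes. This bound is uninformative when $\sigma_1$ is much larger than a typical singular value. Deflation [5] removes a few large singular values, at a cost that grows with their number.

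In [6], Musco, Netrapalli, Sidford, Ubaru and Woodruff approximate the spectrum at many scales and obtain general Schatten norms. In [7], Frostig, Musco, Musco and Sidford apply dominant projectors without forming a basis. Both reduce the problem to regularized linear systems. Stochastic solvers for these systems need random access to the data, while the number of passes for conjugate gradients depends on a condition number.

In [8], Braverman *et al.* estimate Schatten norms in few passes for even exponents, and for integer exponents when the matrix is positive semidefinite. Sparse matrices are studied further in [9]. Single-pass and sketching lower bounds for other exponents appear in [10, 11]. We know of no earlier method that estimates even $\|A\|_3$ to arbitrary constant relative accuracy, for every matrix and order, with nearly linear storage and a constant number of passes.

Several of our ingredients are known. Sweep (2) is of the type used by Björck and Elfving [12] for the normal equations. Lemma 2 is related to the product formula for characteristic operator functions [13]. Oswald [14] uses triangular truncation in the spectral norm to analyze relaxation. Vecharynski and Yang [15] propose counting eigenvalues by combining a preconditioner, Sylvester's law of inertia and stochastic trace estimation [16]. Section 4 follows their plan, with an additive preconditioner in the spirit of [17]. What is new there is the particular preconditioner and the proof that it works for every matrix.

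## 3. Dominant Subspaces of Arbitrary Dimension

Let the columns of $U_x$ and $V_x$ be the left and right singular vectors for the singular values above $x$. With $|K|=(K^TK)^{1/2}$, put

$$\Pi_x=\chi(|K_0|-xI)=\begin{bmatrix}U_xU_x^T&0\\0&V_xV_x^T\end{bmatrix}.$$

By Lemma 2, a pass applies the exact Cayley transform of a perturbation of $K_0$. Algorithm 1 uses this to approximate $\Pi_x$.

> **Algorithm 1** Implicit Dominant Subspace Projection
>
> **Input:** threshold $x>0$, vector $v\in\mathbb R^{m+n}$, integer $d$, odd integer $r$.
>
> 1. Find the band $[X,\sqrt2X)$ containing $x$. Set $t=3/(2dX)$ and
> $$F(\xi)=\Big(\frac{\sin(d\arctan t\xi)}{d\sin(\arctan t\xi)}\Big)^2.$$
> 2. Define, without forming them,
> $$\bar W=\frac1d\sum_{l=0}^{d-1}W_t^l,\qquad Z_x=\frac{F(x)I-\bar W^T\bar W}{1-F(x)}.$$
> 3. Evaluate $\phi_r(Z_x)v$ by rotation sweeps.
>
> **Cost:** at most $16jrd$ passes, $O(1)$ vectors and the coefficients of $\phi_r$.
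>
> **Output:** $\hat\Pi_xv$, where $\hat\Pi_x=\phi_r(Z_x)$.

The next two lemmas bound the errors due to the filter and to the perturbation. In both, $d$ exceeds a sufficiently large absolute constant.

**Lemma 5.** *The spectrum of $Z_x$ lies in $[-1,1]$, and $\chi(Z_x)=\chi(|K_t|-xI)$. Moreover,*

$$\big\langle\|\phi_r(Z_x)-\chi(Z_x)\|_1\big\rangle_X\le C\rho(X^2)/r.$$

*Proof.* Lemma 2 gives $\bar W^T\bar W=F(|K_t|)$. Thus $Z_x=f_x(|K_t|)$, where $f_x(\xi)=(F(x)-F(\xi))/(1-F(x))$.

As $d\to\infty$, the function $u\mapsto F(Xu)$ converges in $C^2[0,2]$ to $(\sin(3u/2)/(3u/2))^2$. The limit has negative derivative on $(0,2]$ and lies between $0.16$ and $0.45$ on $[1,\sqrt2]$. Also $F(0)=1$, $F'(0)=0$, and $F(\xi)\le1/9+1/d^2$ for $\xi\ge2X$. Hence, for large $d$, $f_x$ takes values in $[-1,1]$, has the sign of $\xi-x$, and satisfies

$$|f_x(\xi)|\ge c\min\{1,|\xi-x|/X\},\qquad1+f_x(\xi)\le C\min\{1,\xi/X\}^2.$$

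By Lemma 4, a singular value $\xi$ of $K_t$ contributes at most $Cr^{-1}\min\{1,\xi/X\}^{2j}$ to the band average. Since $t\le1/X$, Weyl's inequality gives

$$\sum_\xi\min\{1,\xi/X\}^{2j}\le C\big(\rho_G(X^2)+\rho_{T^T-T}(X^2)\big).$$

Now use (5). □

**Lemma 6.** $\big\langle\|\chi(Z_x)-\Pi_x\|_F^2\big\rangle_X\le C\rho(X^2)/d$.

*Proof.* Let $B,B'$ be Hermitian, with orthonormal eigenpairs $(\beta_k,u_k)$ and $(\beta_l',u_l')$. The matrix with entries $c_{kl}=|u_k^*u_l'|^2$ is doubly stochastic, and for every function $f$,

$$\|f(B)-f(B')\|_F^2=\sum_{k,l}c_{kl}|f(\beta_k)-f(\beta_l')|^2. \tag{6}$$

Consequently,

$$D(B,B'):=\int_X^\infty\|\chi(|B|-xI)-\chi(|B'|-xI)\|_F^2\,dx\le\sum_{\max(|\beta_k|,|\beta_l'|)>X}c_{kl}|\beta_k-\beta_l'|. \tag{7}$$

Put $\delta=tX^2=3X/(2d)\le X/4$. Split the Hermitian matrix $\mathrm i(K_t-K_0)$ spectrally as $E_0+E_1$, where $E_0$ contains the eigenvalues of modulus at most $\delta$. Set $B_0=\mathrm iK_0$, $B_1=B_0+E_0$ and $B_2=\mathrm iK_t$. Each of $B_0$ and $B_1$ has at most $2N(X/2)$ eigenvalues of modulus greater than $X-\delta$.

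For the pair $(B_0,B_1)$ we have $\sum_lc_{kl}(\beta_k-\beta_l')^2=\|E_0u_k\|^2\le\delta^2$, and likewise with $k$ and $l$ exchanged. Cauchy–Schwarz and (7) give

$$D(B_0,B_1)\le4\delta N(X/2).$$

For the pair $(B_1,B_2)$, separating the terms with $|\beta_k-\beta_l'|\le\delta$ gives

$$D(B_1,B_2)\le2\delta N(X/2)+\delta^{1-b}\sum_{k,l}c_{kl}|\beta_k-\beta_l'|^b.$$

To bound the last sum, note that Duhamel's formula gives, for Hermitian $B,E$ and $s>0$,

$$\|e^{\mathrm isB}-e^{\mathrm is(B+E)}\|_F^2\le\min\{s^2\|E\|_F^2,\ 2s\|E\|_1\}.$$

Split $E_1$, with eigenvalues $e_k$, at modulus $1/s$, and apply this bound to each part. The result is

$$\|e^{\mathrm isB_1}-e^{\mathrm isB_2}\|_F^2\le4\sum_k\min\{s^2e_k^2,\ s|e_k|\}.$$

Integrate against $s^{-1-b}\,ds$ on $(0,\infty)$, using (6) on the left. Because $1<b<2$, the integrals converge, and scaling gives

$$\sum_{k,l}c_{kl}|\beta_k-\beta_l'|^b\le C\sum_k|e_k|^b\le C\delta^b\rho_{T^T-T}(X^2).$$

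By (5), $D(B_0,B_2)\le2D(B_0,B_1)+2D(B_1,B_2)\le C\delta\rho(X^2)$. The required average is at most $2\sqrt2\,D(B_0,B_2)/X$. □

**Theorem 1.** *Let $q>2$. With suitable $d,r=O(1/\epsilon)$, Algorithm 1 uses $O(1/\epsilon^2)$ passes and satisfies, for every matrix and column order,*

$$\int_0^\infty\|\hat\Pi_x-\Pi_x\|_F^2\,d(x^q)\le\epsilon\|A\|_q^q=\frac\epsilon2\int_0^\infty\|\Pi_x\|_F^2\,d(x^q).$$

*Proof.* By Lemma 4, $\phi_r(Z_x)-\chi(Z_x)$ has spectral norm at most $C$. Its squared Frobenius norm is therefore at most $C$ times its trace norm. Combine Lemmas 5 and 6, and apply Lemma 3 with $\theta=1$. □

## 4. A Multipass Method for All Singular Values

The trace of $\hat\Pi_x$ estimates $2N(x)$, and the function $N$ determines the singular values. Algorithm 1 spends one factor $1/\epsilon$ on the filter and another on making the perturbation small. For counting, the second factor can be removed by using a congruence, which preserves the count exactly.

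### 4.1. Counting with Relaxation Sweeps

For a band $[X,\sqrt2X)$, put $\tau=(1-2^{1-b})X^2$. Let $L$ be the least nonnegative integer with $2^L\tau\ge\|A\|_F^2$. For $l=0,\dots,L$, choose the steps and weights

$$h_l=\frac1{2^l\tau},\qquad w_l=\frac{2^{-bl}}{\sum_{k=0}^L2^{-bk}}.$$

Then $\sum_lw_l=1$ and $\frac122^{-bl}\le w_l\le2^{-bl}$. For $x$ in the band, define

$$R=\begin{bmatrix}\sqrt{w_0}R_{h_0}&\cdots&\sqrt{w_L}R_{h_L}\end{bmatrix},\qquad H_x=R^T(x^{-2}G-I)R. \tag{8}$$

**Lemma 7.** *The spectrum of $H_x$ lies in $[-1,1]$, and $n_+(H_x)=N(x)$. A product with $H_x$ takes two passes and $O((L+1)(m+n))$ storage.*

*Proof.* Lemma 1 gives $\|R\|^2\le1$ and $\|AR\|^2\le\sum_lw_l/h_l\le X^2\le x^2$. Thus $H_x$ is the difference of two positive semidefinite contractions. Since $R$ has full row rank, Sylvester's law of inertia gives $n_+(H_x)=n_+(G-x^2I)=N(x)$.

Given $z$, one forward pass runs the $L+1$ sweeps together and produces $u=Rz$ and $y=Au$. One backward pass then applies every $R_{h_l}^T$ to $x^{-2}A^Ty-u$. The $i$-th entry of this vector is computed when $a_i$ is read, which is when the sweeps need it. □

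> **Algorithm 2** Multipass Estimation of All Singular Values
>
> **Input:** exponent $q$, tolerance $0<\eta\le1/3$, odd integer $r$.
>
> 1. Compute $\|A\|_F$ in one pass. Set $x_{\min}=\eta\|A\|_F/n$.
> 2. Draw $\omega$ uniformly from $[0,1)$. Use the thresholds $x_k=\|A\|_Fe^{-(k+\omega)\eta}$, $k\ge0$, that are at least $x_{\min}$.
> 3. For all $k$ simultaneously, compute the mean $\tilde N_{x_k}$ of $g^T\phi_r(H_{x_k})g$ over $\lceil\eta^{-2}\rceil$ independent standard Gaussian vectors $g$.
> 4. On $[x_k,e^\eta x_k)$, let $\hat N$ be the element of $\{0,\dots,n\}$ nearest to $\tilde N_{x_k}$. Elsewhere let $\hat N=0$.
> 5. Set $\hat\sigma_i^q=\int_0^\infty\mathbf 1_{\hat N(x)\ge i}\,d(x^q)$.
>
> **Cost:** at most $1+16jr$ passes and $O(\eta^{-3}\log^2(n/\eta))$ vectors of length $m$ or $n$.
>
> **Output:** $\hat\sigma_1\ge\dots\ge\hat\sigma_n$.

### 4.2. Convergence Properties

A congruence preserves the signs of the eigenvalues but may move them close to zero, where the filter is inaccurate. The main lemma shows that this rarely happens as $x$ varies.

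**Lemma 8.** *With a constant depending only on $j$,*

$$\big\langle\|\phi_r(H_x)-\chi(H_x)\|_1\big\rangle_X\le C\rho(\tau)/r.$$

*Proof.* Let

$$P=RR^T=\sum_lw_l\big[(I+h_lT)^T(I+h_lT)\big]^{-1},$$

and let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $P^{1/2}(x^{-2}G-I)P^{1/2}$. The spectrum of $H_x$ consists of these and additional zeros. The additional zeros contribute no error, since $\phi_r(0)=0$. For real $\gamma$, congruence gives

$$\#\{i:\mu_i>\gamma\}=n_+(G-x^2I-\gamma x^2P^{-1}). \tag{9}$$

*Step 1: a bound on $P^{-1}$.* We have $(I+hT)^T(I+hT)\preceq2(I+h^2|T|^2)$. Inversion reverses this inequality, so

$$P\succeq\psi(|T|),\qquad\psi(s)=\sum_l\frac{w_l}{2(1+h_l^2s^2)}.$$

If $s\le\tau$, the term $l=0$ gives $\psi(s)\ge1/8$. If $2^{l-1}\tau<s\le2^l\tau$ with $1\le l\le L$, the $l$-th term gives $\psi(s)\ge w_l/4\ge(s/\tau)^{-b}/32$. These cases cover the spectrum of $|T|$, because $\|T\|\le\|G\|_F\le\|A\|_F^2$. Hence

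$$P^{-1}\preceq32(I+E),\qquad E=(|T|/\tau)^b\,\chi(|T|-\tau I),\qquad\operatorname{trace}E\le\rho(\tau). \tag{10}$$

*Step 2: eigenvalues near zero.* Let $0<\gamma\le1/128$ and $\delta=64\gamma X^2\le X^2/2$. Let $\alpha_i^\pm$ be the decreasingly ordered eigenvalues of $G\pm\delta E$. They do not depend on $x$ within the band, and

$$\alpha_i^-\le\sigma_i^2\le\alpha_i^+,\qquad\sum_i(\alpha_i^+-\alpha_i^-)=2\delta\operatorname{trace}E.$$

By (9) and (10),

$$\#\{i:|\mu_i|<\gamma\}\le\#\{i:\alpha_i^--\delta\le x^2<\alpha_i^++\delta\}.$$

Integrate over $x^2\in[X^2,2X^2)$. Each index contributes at most $\alpha_i^+-\alpha_i^-+2\delta$. An index with $\sigma_i\le X/2$ contributes at most $(\alpha_i^++\delta-X^2)_+\le\alpha_i^+-\alpha_i^-$. Therefore, by (5) and (10),

$$\big\langle\#\{i:|\mu_i|<\gamma\}\big\rangle_X\le128\gamma\big(\operatorname{trace}E+N(X/2)\big)\le C\gamma\rho(\tau). \tag{11}$$

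*Step 3: eigenvalues away from $-1$.* Let $0<\zeta\le1/5$. Let $u$ be a unit vector in the spectral subspace of $|T|$ for $[0,\zeta\tau]$. Then $x^{-2}u^TGu=2x^{-2}u^TTu\le2\zeta$. Operator convexity of the inverse gives

$$u^TP^{-1}u\le\sum_lw_l\|(I+h_lT)u\|^2\le(1+\zeta)^2\le1+3\zeta.$$

Thus the quadratic form of $x^{-2}G-I+(1-5\zeta)P^{-1}$ is nonpositive on this subspace. By (9),

$$\#\{i:1+\mu_i>5\zeta\}\le\#\{i:s_i(T)>\zeta\tau\}.$$

It follows that $\min\{1,1+\mu_i\}\le5s_i(T)/\tau$. Since $1+\mu_i\le2$,

$$\sum_i(1+\mu_i)^j\le10^j\rho(\tau). \tag{12}$$

*Step 4: the filter.* Lemma 4 bounds $\|\phi_r(H_x)-\chi(H_x)\|_1$ by

$$Cr^{-3}\sum_i(1+\mu_i)^j+C\int_0^{1/128}\#\{i:|\mu_i|<\gamma\}\,\frac{r\,d\gamma}{(1+r\gamma)^4}.$$

Average over the band and use (11), (12) and $\int_0^\infty r\gamma(1+r\gamma)^{-4}d\gamma\le1/r$. □

Now apply Lemma 3 with $\theta=1-2^{1-b}$, which is at least an absolute constant times $(p-1)/p$. This gives

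$$\int_0^\infty\|\phi_r(H_x)-\chi(H_x)\|_1\,d(x^q)\le\frac Cr\Big(\frac q{q-2}\Big)^{q+1}\|A\|_q^q, \tag{13}$$

where $C$ again depends only on $j$.

**Theorem 2.** *Let $J=\epsilon^{-3}\log^2(n/\epsilon)$. For every matrix and column order, estimates satisfying (1) can be computed in*

1. *$O(1/\epsilon)$ forward and backward passes, if $q>2$;*
2. *$O(1/\epsilon^2)$ forward passes, if $q>2$;*
3. *$O(\epsilon^{-1}\log^3(n/\epsilon))$ forward and backward passes, if $q=2$.*

*In each case the storage is $O((m+n)J)$, and a pass costs $O((\operatorname{nnz}(A)+m+n)J)$ flops.*

*Proof.* (1) Run Algorithm 2. Since $\sigma_i^q=\int\mathbf 1_{N\ge i}\,d(x^q)$,

$$\sum_i|\hat\sigma_i^q-\sigma_i^q|\le\int_0^\infty|\hat N-N|\,d(x^q). \tag{14}$$

Rounding in line 4 at most doubles the error, so it suffices to analyze the unrounded estimates.

For a threshold $x$, the variable $g^T\chi(H_x)g$ has mean $N(x)$ and variance $2N(x)\le2N(x)^2$. For any symmetric $M$, $\mathbb E|g^TMg|\le\|M\|_1$. Therefore

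$$\Delta(x):=\mathbb E|\tilde N_x-N(x)|\le\sqrt2\,\eta N(x)+\|\phi_r(H_x)-\chi(H_x)\|_1. \tag{15}$$

There are three contributions to (14).

- The intervals in line 4 cover $[e^\eta x_{\min},\|A\|_F]$, and $N$ vanishes above this range. Since $\|A\|_F\le\sqrt n\,\sigma_1$, the uncovered part contributes at most $n(e^\eta x_{\min})^q\le C\eta\|A\|_q^q$.
- On $[x_k,e^\eta x_k)$ we have $0\le N(x_k)-N(x)\le N(e^{-\eta}x)-N(x)$. This contributes at most $(e^{q\eta}-1)\|A\|_q^q$.
- The expected error at the thresholds contributes
$$\mathbb E_\omega\sum_k(e^{q\eta}-1)x_k^q\Delta(x_k)=\frac{e^{q\eta}-1}{q\eta}\int_{x_{\min}}^{\|A\|_F}\Delta(x)\,d(x^q).$$

By (13) and (15), the total is at most $C(\eta+1/r)\|A\|_q^q$. Take $\eta=c\epsilon$ and $r$ of order $1/\epsilon$. There are $O(\eta^{-1}\log(n/\eta))$ thresholds, each with $\lceil\eta^{-2}\rceil$ probes and $L+1=O(\log(n/\eta))$ sweeps per probe. This gives the stated costs.

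(2) In line 3, use $\frac12g^T\phi_r(Z_{x_k})g$ instead. The matrix $\phi_r(Z_x)$ is a Laurent polynomial in $W_t$ of degree at most $8jrd$. Since $g^TW_t^{-l}g=g^TW_t^lg$, forward sweeps suffice. Orthogonal projectors $Q,Q'$ satisfy $|\operatorname{trace}(Q-Q')|\le\|Q-Q'\|_F^2$. Thus (15) is replaced by

$$\Delta(x)\le C\big(\eta N(x)+\|\chi(Z_x)-\Pi_x\|_F^2+\|\phi_r(Z_x)-\chi(Z_x)\|_1\big).$$

Lemmas 3, 5 and 6 complete the argument, with $d$ and $r$ of order $1/\epsilon$.

(3) Use exponent $2$ in line 5, but construct $H_x$ and $\phi_r$ for $q'=2+1/\ln(n/\eta)$. Then $j=3$. The three contributions above are bounded in the same way, except for the integral of the last term in (15). On $[x_{\min},\|A\|_F]$ we have $d(x^2)\le e\|A\|_F^{2-q'}d(x^{q'})$. Also $\|A\|_{q'}\le\|A\|_F$. Hence (13) bounds that integral by $Cr^{-1}\log^3(n/\eta)\|A\|_F^2$, with $C$ absolute. Take $\eta=c\epsilon$ and $r$ of order $\epsilon^{-1}\log^3(n/\epsilon)$. The bound $L=O(\log(n/\eta))$ still holds. □

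**Remark 1.** For fixed $q>2$, Markov's inequality gives a $(1\pm\epsilon)$ approximation of $\|A\|_q$ with probability $0.9$ in $O((\operatorname{nnz}(A)+m+n)\epsilon^{-4}\log^2(n/\epsilon))$ flops. The exponent need not be an integer, and the sparsity pattern is arbitrary.

The method can be combined with a low-rank incremental pass, so that the error is relative to the subordinate singular values alone.

**Corollary 1.** *Let $1\le k<n$ and $\Theta=\sum_{i>k}\sigma_i^2$. In $O(\epsilon^{-1}\log^3(n/\epsilon))$ passes and $O(mk/\epsilon^2+(m+n)J)$ storage, one can compute estimates with*

$$\mathbb E\sum_{i=1}^n|\hat\sigma_i^2-\sigma_i^2|\le\epsilon\,\Theta.$$

*Proof.* For $l>k$, Frequent Directions [18] uses one pass and $O(ml)$ storage to produce a matrix $B$ with

$$0\preceq AA^T-BB^T\preceq\frac\Theta{l-k}I,\qquad\|(I-Q)A\|_F^2\le\frac l{l-k}\Theta,$$

where $Q$ projects onto $k$ dominant left singular vectors of $B$. Take $l=k+\lceil k/\epsilon^2\rceil$ and $A'=(I-Q)A$. Then $\Theta\le\|A'\|_F^2\le2\Theta$. If $A'=0$, the singular values of $B$ are exact.

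Otherwise apply Theorem 2(3) to $A'$, forming its columns as they are read, and set $x_*^2=\epsilon\|A'\|_F^2/k$. Below $x_*$, let $\hat N$ be the counting function of these estimates. The counting functions of $A$ and $A'$ differ by at most $k$. This range therefore contributes at most $\epsilon\|A'\|_F^2+kx_*^2\le4\epsilon\Theta$ to the expectation of (14).

Above $x_*$, use the counting function of $B$. Since $N(x_*)\le k+k/\epsilon$, this range contributes at most $N(x_*)\Theta/(l-k)\le2\epsilon\Theta$. Apply line 5 of Algorithm 2, and replace $\epsilon$ by $\epsilon/6$. □

## 5. Relationship to Krylov Methods

This section shows that matrix-vector products cannot replace the sweeps. The proof adapts the moment-matching argument of Chewi, de Dios Pont, Li, Lu and Narayanan [19] to spectra with many scales. It uses two published results.

**(F1)** [19] Let $A=QDQ^T\in\mathbb R^{n\times n}$, where $D$ is fixed and diagonal and $Q$ is Haar orthogonal, and let $M^2<n$. The transcript of a deterministic adaptive algorithm making $M$ products with $A$ can be simulated in distribution from $\{A^i\Gamma:0\le i\le M\}$. Here $\Gamma$ is an independent $n\times M$ standard Gaussian matrix, and the simulation does not depend on $D$.

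**(F2)** [20] Let $\Xi$ be a symmetric $d\times d$ matrix with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. The total variation distance between $\nu I+\sqrt\nu\,\Xi$ and a $d\times d$ standard Wishart matrix with $\nu$ degrees of freedom tends to zero as $d^3/\nu\to0$.

**Theorem 3.** *For each $q\ge2$ there are $\epsilon_q,c_q>0$ such that the following holds for infinitely many $n$. Any randomized algorithm that accesses $A$ only through products with $A$ and $A^T$, and satisfies (1) with $\epsilon=\epsilon_q$ for all $A\in\mathbb R^{n\times n}$, needs at least $n^{c_q}$ products in the worst case.*

*Proof.* Let $j=\lceil q/2\rceil+1$, let $M$ be a large integer, and put $\Lambda=4jM$ and $\Omega=M^{2j+8}$. Define

$$w(\theta)=\Big(\frac{\sin M\theta}{M\sin\theta}\Big)^{2j}+M^{-2j},\qquad\theta_l=\frac{\pi(2l+\beta)}\Lambda\quad(0\le l<\Lambda),$$

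for $\beta\in\{0,1\}$. For $0\le i\le4M$, the trigonometric polynomial $w(\theta)\sin^i\theta$ has degree less than $\Lambda$. Hence

$$\sum_lw(\theta_l)\sin^i\theta_l\quad\text{is independent of }\beta\qquad(0\le i\le4M). \tag{16}$$

Let $n=\lfloor\Omega\sum_lw(\theta_l)\rfloor$. Round the numbers $\Omega w(\theta_l)$ up or down to integers $n_l\ge M^8$ with sum $n$. Let $A_\beta$ be symmetric, with Haar eigenvectors and $n_l$ copies of the eigenvalue $\sin\theta_l$. Since $n\le2\Omega\Lambda$, we have $M\ge n^{c_q}$ for some $c_q>0$.

*The spectra are far apart.* We have $w(\theta)\le2\min\{1,|M\sin\theta|^{-2j}\}$ and $2j>q+1$. Thus $\|A_\beta\|_q^q\le C\Omega M^{-q}$. The matrix $A_1$ has at least $c\Omega$ singular values equal to $\sin(\pi/\Lambda)$, while $A_0$ has none in $(0,\sin(2\pi/\Lambda))$. Therefore

$$\sum_i|\sigma_i(A_0)^q-\sigma_i(A_1)^q|\ge c\Omega M^{-q}.$$

For small enough $\epsilon_q$, (1) and Markov's inequality identify $\beta$ with probability at least $3/4$.

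*The transcripts are close.* Suppose the algorithm makes at most $M$ products, and fix its random choices. By (F1), it suffices to compare the two laws of $\{A_\beta^i\Gamma\}_{i\le M}$. These laws are orthogonally invariant, so it suffices to compare the Gram matrices. Their blocks are

$$\Gamma^TA_\beta^i\Gamma=\sum_l\sin^i\theta_l\;Y_l,\qquad0\le i\le2M, \tag{17}$$

where the $Y_l$ are independent $M\times M$ Wishart matrices with $n_l$ degrees of freedom.

Apply (F2) in dimension $\Lambda M$, noting that $(\Lambda M)^3=o(M^8)$, and keep only the diagonal blocks. This shows that $\Lambda$ independent copies of any one $Y_l$ are within $o(1)$ of their Gaussian counterparts, uniformly in $l$. Hellinger affinity is multiplicative. Hence all the $Y_l$ can be replaced simultaneously by independent matrices $n_lI+\sqrt{n_l}\,\Xi_l$, at a total variation cost of $o(1)$.

Replacing each $n_l$ by $\Omega w(\theta_l)$ in these Gaussian laws costs relative entropy $O(\Lambda M^2/M^8)=o(1)$. The blocks (17) are then jointly Gaussian. By (16), their means and covariances do not depend on $\beta$. The success probability is therefore $1/2+o(1)$, a contradiction. □

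In particular, a Krylov method that performs $n^{o(1)}$ products per pass needs $n^{c_q-o(1)}$ passes.

Finally, the rate $1/\epsilon$ cannot be improved within the class of trace estimators used here. Call a method a *linear sweep scheme* if it starts from independent standard Gaussian vectors and zero vectors, and uses only the following operations:

- forming linear combinations of stored vectors in $\mathbb R^m$, or of stored vectors in $\mathbb R^n$;
- while reading $a_i$, performing $z_i\leftarrow\alpha z_i+\alpha'z_i'+\alpha''a_i^Ty$ or $y\leftarrow y+\alpha z_ia_i$ on stored vectors $y,z,z'$.

The coefficients may depend on $A$ only through its column norms. For fixed $\omega$, line 3 of Algorithm 2 computes inner products of vectors generated by such a scheme.

**Proposition 1.** *Suppose the singular values are estimated from the column norms and the exact expected inner products of the vectors generated by a linear sweep scheme with $\nu$ passes. Then, for some matrix and order, $\sum_i|\hat\sigma_i^q-\sigma_i^q|\ge\|A\|_q^q/(8\nu+8)$.*

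*Proof.* Let $n=4\nu+4$. Let $A_\pm$ have columns $e_i-e_{i+1}$ for $i<n$ and $e_n\mp e_1$, with the odd-numbered columns stored first. By linearity, each expected inner product is a sum over runs in which a single starting coordinate equals one and all others vanish.

In such a run, the rows reached lie in an arc of the cycle, initially of length at most two. Columns of equal parity have disjoint supports, so the arc grows by at most four rows per pass. Some column therefore never meets it. Changing signs of rows and columns moves the difference between $A_+$ and $A_-$ to that column, and leaves the inner products in the run unchanged. Hence both matrices receive the same estimates.

Their singular values are $2|\sin(\pi l/n)|$ and $2|\sin(\pi(l+\frac12)/n)|$ for $0\le l<n$. On $(0,2)$, one counting function is odd and the other is even. The two ordered lists of $q$-th powers thus have $\ell_1$ distance at least $2^q$, while $\|A_\pm\|_q^q\le2^qn$. The triangle inequality gives the claim. □

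## 6. Concluding Remarks

With nearly linear storage, incremental access to the columns determines the whole singular spectrum in the sense of (1), with no assumption on the matrix or its column order. For fixed $q>2$ the number of passes depends only on the accuracy, whereas methods based on matrix-vector products need polynomially many products.

The guarantees are aggregate ones. They do not give small relative error for each singular value, or an accurate projector at every threshold. The analysis does not cover $q<2$, and we do not know whether logarithmically many passes are needed at $q=2$. It is also open whether $O(1/\epsilon)$ passes suffice for the projectors, or for the singular values when only forward passes are allowed. Rounding errors and practical performance have not been studied here.
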